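\documentclass[11pt]{amsart}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=cyan]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sq}{sq}

\title{Confounding intervals for \\ heterogeneous dose--response curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Sensitivity analysis, Maximal correlation, Effect modification, Positivity}

\begin{document}

\begin{abstract}
In a linear model, the bias from an unmeasured confounder $w$ is governed by the product of its correlations with the exposure $x$ and the outcome $y$. We determine what replaces this rule when each level of $w$ has its own nonlinear dose--response curve. Suppose that $w$ explains at most a fraction $r^2\le 1/4$ of the variance of every transformation of $x$, and at most an amount $s^2\le1$ of the variance of $y$ left over by $x$. Positivity given $w$ is not assumed. If $x$ has a density bounded above and below on $[0,1]^d$, and effect modification is bounded in a H\"older--Zygmund norm of order $\alpha$, then the root-mean-square bias of the dose--response curve has order at most $rs^{1-d/(2\alpha)}+r^{\min(2,2\alpha/d)}$ for $\alpha>d/2$ and $r^{2\alpha/d}$ for $\alpha\le d/2$, apart from logarithmic factors at $\alpha=d$ and $\alpha=d/2$, which we determine. These are the exact orders of the narrowest valid interval for the causal slope, at every observed distribution whose outcome noise is bounded below. Among compact, convex, symmetric classes of continuous curves, the linear-model order $rs+r^2$ holds only for the finite-dimensional ones. For a scalar exposure and bounded monotone curves we give an explicit interval of width $O(r\log(1/r))$. For a binary outcome with a smooth increasing regression we find the exact leading constant.
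\end{abstract}

\maketitle

\section{Introduction}
\label{int}
Coefficients of determination are a common language for discussing unmeasured confounding \citep{Frank,HHH,CH}. \citet{KOA} use them to enclose an adjusted slope $\beta_{x|w}$ in a \emph{confounding interval}. Their starting point is an identity that can be written as
\begin{equation}
\label{linear}
\beta_{x|w}-\beta_x=\frac{\sigma_y}{\sigma_x}\,\frac{\rho_{xy}R_{wx}^2-\rho_{\hat x\hat y}R_{wx}R_{wy}}{1-R_{wx}^2}.
\end{equation}
Here $\beta_x$ is the unadjusted slope, $R^2_{wx}$ and $R^2_{wy}$ come from the regressions of $x$ and $y$ on $w$, and $\rho_{\hat x\hat y}$ is the correlation of the fitted values. They propose $R_{wx}^2$ as a measure of the distance between a study and a randomized experiment. Their causal interpretation rests on an effect that is linear and is the same at all levels of $w$. In this paper we remove both restrictions, and we find how much coefficients of determination can still tell us.

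Let $x$ have distribution $P$, and let $\|\cdot\|$ be the norm of $L^2(P)$. We consider
\begin{equation}
\label{model}
\E[y\mid x,w]=m_w(x),\qquad m_w(t)=h(t)+g(w)+f_w(t),\qquad f_w\in\F.
\end{equation}
The common curve $h$ and the baseline $g$ are arbitrary, subject to $y$, $h(x)$ and $g(w)$ being square integrable. The term $f_w(t)$ is the effect modification. It is jointly measurable and belongs to a specified, uniformly bounded class $\F$. The confounder takes values in any standard Borel space. A \emph{model} is a joint distribution of $(x,y,w)$ together with curves satisfying \eqref{model}. When $w$ is admissible for adjustment, $m_w(t)$ is the mean potential outcome at dose $t$ in stratum $w$, whether or not anyone in that stratum receives dose $t$.

The causal dose--response curve and the observed regression are
\[
\mu(t)=\E\, m_w(t)\qquad\textrm{and}\qquad m(t)=\E[y\mid x=t].
\]
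For a weight $a\in L^2(P)$ we compare
\[
\beta=\int a\mu\,dP\qquad\textrm{with}\qquad \beta_x=\int a m\,dP=\E[a(x)y].
\]
If $x$ is scalar and $a(t)=(t-\E x)/\sigma_x^2$, then $\beta_x$ is the usual slope and $\beta$ is the slope that would be seen if the exposures were reassigned at random \citep[cf.][]{NL}. Other weights give contrasts between dose ranges, or the effect of changing the exposure distribution.

The parameters in \eqref{linear} do not control $\beta$. Let $L_2$ and $L_3$ be the Legendre polynomials of degrees two and three, and let $w=\pm1$ be a fair sign. Give $x$ the conditional density $(1+wL_3)/2$ on $[-1,1]$, and take $m_w=wL_2$. Then $R_{wx}=R_{wy}=0$ and $\beta=0$, but $\beta_x=9/35$. We therefore use
\[
R^2=\sup_{\phi}\frac{\Var \E[\phi(x)\mid w]}{\Var\phi(x)}\qquad\textrm{and}\qquad S^2=\E\,(m_w(x)-m(x))^2,
\]
where the supremum is over nonconstant $\phi\in L^2(P)$. Thus $R^2$ is the coefficient of determination for the best predicted transformation of the exposure, and $R$ is the maximal correlation \citep{Renyi,BF}. It equals $R_{wx}$ when $(x,w)$ is Gaussian. The ratio $S^2/\E\Var(y\mid x)$ is the partial coefficient of determination of $w$ for $y$ given $x$.

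The \emph{confounding interval} $[l,u]$ runs from the infimum to the supremum of $\beta$ over all models that reproduce the observed distribution of $(x,y)$ and have $R\le r$ and $S\le s$. No narrower closed interval is valid under these assumptions.

For $\alpha>0$ and a continuous $f$ on $[0,1]^d$, let $\|f\|_\alpha$ be the least $L$ such that $|f|\le L$ and, on every subcube of side $\ell$, some polynomial of degree at most $\lfloor\alpha\rfloor$ is within $L\ell^\alpha$ of $f$. This is equivalent to the H\"older norm for noninteger $\alpha$ and to the Zygmund norm for integer $\alpha$. Define
\begin{equation}
\label{W}
W(r,s)=\begin{cases}
r s^{1-d/(2\alpha)}+r^2, & \alpha>d,\\
r s^{1/2}+r^2\log(1/r), & \alpha=d,\\
r s^{1-d/(2\alpha)}+r^{2\alpha/d}, & d/2<\alpha<d,\\
r\log(2+s/r), & \alpha=d/2,\\
r^{2\alpha/d}, & \alpha<d/2.
\end{cases}
\end{equation}
Our main result is the following.

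\begin{proposition}
\label{main}
Let $P$ have a density on $[0,1]^d$ that is bounded above and away from zero, and let $\F=\{f:\|f\|_\alpha\le L\}$ with $L>0$. Let $0<r\le1/2$ and $0\le s\le 1$.
\begin{enumerate}
\item[(a)] Every model with $R\le r$ and $S\le s$ satisfies
\[
\|m-\mu\|\le C\,W(r,s),
\]
where $C$ depends only on $\alpha$, $d$, $L$ and the bounds on the density.
\item[(b)] Fix any observed distribution with $\E[\,|y-m(x)|\mid x]\ge v>0$ almost surely, and any nonzero $a\in L^2(P)$. There is a $c>0$, not depending on $r$ or $s$, such that both $u-\beta_x$ and $\beta_x-l$ lie between $c\,W(r,s)$ and $C\|a\|\,W(r,s)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{ap:1}. It also covers the classical H\"older balls of integer order $\alpha\ne d/2$. In particular, for one exposure and Lipschitz effect modification, the confounding interval has width of order
\[
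r\sqrt{s}+r^2\log(1/r).
\]
Each of the two terms in \eqref{linear} has a counterpart in \eqref{W}, and they change at different levels of smoothness. The product term loses part of its exponent on the outcome side for every finite $\alpha$. The squared term keeps its form for $\alpha>d$. Below $\alpha=d/2$, a bound on the association between $w$ and $y$ has no effect on the order of the width. For every $\alpha>0$, however, the interval shrinks to a point as $r\to0$.

The closest earlier work is that of \citet{CCNSS}, who bound omitted variable bias for linear functionals of a nonparametric regression. They use the same outcome parameter $S$. In a partially linear model their exposure parameter is a coefficient of determination for $x$. For our $\beta$ with an unrestricted regression, it is determined by the second moment of the inverse density weight $a(x)p(x)/p(x\mid w)$, and the doses in question must be possible in every stratum. This requirement is called positivity. The sensitivity models of \citet{Bonvini}, \citet{Jesson} and \citet{DT} bound ratios of exposure densities, which also entails positivity. A bound on $R$ does not entail it. \citet{Manski}, \citet{Kim} and \citet{Zhang} derive bounds from monotonicity or smoothness of the response, without a coefficient of determination. To our knowledge, the dependence of a confounding interval on $R$, $S$ and smoothness together has not been determined before.

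In Section~\ref{meth} we characterize the classes $\F$ for which bounds of the linear type survive, and we treat monotone curves with explicit constants. Section~\ref{app} gives a numerical illustration. Section~\ref{disc} discusses interpretation and limitations. Proofs are in the appendices.

\section{Methods}
\label{meth}
Let $U(w)$ and $\Phi(x)$ be square integrable vectors of the same finite dimension. The definition of $R$, applied to each coordinate, and the Cauchy--Schwarz inequality give
\begin{equation}
\label{key}
\big|\E\langle U(w)-\E U(w),\Phi(x)\rangle\big|\le R\,\big(\E|U(w)|^2\big)^{1/2}\big(\E|\Phi(x)|^2\big)^{1/2}.
\end{equation}
This is the mixing inequality that underlies matrix completion on expander graphs \citep{HSS}. Dependence measures have similarly been used to bound the bias of a selected statistic \citep{RZ,IG}.

A first consequence is that $\Var\E[g(w)\mid x]\le R^2\Var g(w)$. The difference $m_w(x)-m(x)$ is the sum of $g(w)-\E[g(w)\mid x]$ and $f_w(x)-\E[f_w(x)\mid x]$. Hence, for $R<1$,
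\begin{equation}
\label{base}
\sd g(w)\le\frac{S+\sd f_w(x)}{\sqrt{1-R^2}}.
\end{equation}

To apply \eqref{key} to effect modification we must write $f_w(t)$ as an inner product. Let $\gamma(\F)\in[0,\infty]$ be the infimum of $\sup_t|\Phi(t)|$ over all Hilbert space representations
\[
f(t)=\langle U_f,\Phi(t)\rangle,\qquad |U_f|\le1,\qquad f\in\F.
\]
It is finite exactly when $\F$ lies in a ball of a reproducing kernel Hilbert space with a bounded kernel. The next proposition, proven in Appendix~\ref{ap:2}, shows that this method loses nothing to first order. It also shows how special the form of \eqref{linear} is.

\begin{proposition}
\label{general}
Let $P$ be as in Proposition~\ref{main}, and let $\F$ be a compact convex subset of $C([0,1]^d)$ with $\F=-\F$. Consider all models with $x\sim P$ and $g=0$, leaving the distribution of $y$ free.
\begin{enumerate}
\item[(a)] If $\gamma(\F)<\infty$, then $\|m-\mu\|\le\gamma(\F)R$. Whether or not $\gamma(\F)$ is finite,
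\[
\lim_{r\to0}\ \frac1r\ \sup_{R\le r}\|m-\mu\|=\gamma(\F).
\]
\item[(b)] A bound $\|m-\mu\|\le C(RS+R^2)$ holds for all these models, with some finite $C$, if and only if $\F$ spans a finite-dimensional space.
\end{enumerate}
\end{proposition}

Part (a) accounts for the threshold $\alpha=d/2$ in \eqref{W}, which is also the threshold for embedding H\"older spaces in such Hilbert spaces \citep{SS}. The dependence on $s$ and the threshold $\alpha=d$ need a further argument. The parameter $S$ constrains a stratum's curve only at doses which that stratum receives, whereas $\mu$ involves all doses. We show that a small $R$ makes gaps in the dose distribution of a stratum rare at every scale, and we use smoothness to bridge the gaps that remain. The last step adapts an idea from scattered data approximation \citep[see][]{KS}.

Monotonicity can take the place of smoothness. It allows thresholds that differ from one individual to another, and it requires no condition on $P$.

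\begin{proposition}
\label{mono}
Let $x$ be scalar with any distribution, and let $\F$ consist of the nondecreasing functions with values in $[0,D]$. If $0<r<1$, $R\le r$ and $S\le s$, then
\begin{equation}
\label{monobound}
\|m-\mu\|\le\frac{r\,(s+D/2)}{\sqrt{1-r^2}}+Dr\left(1.6+\frac1\pi\log\frac1r\right).
\end{equation}
If $0<\sigma_x<\infty$, the causal slope differs from $\beta_x$ by at most the right side divided by $\sigma_x$.
\end{proposition}

The proof is in Appendix~\ref{ap:3}. With $D=0$ we recover the form of the linear bound of \citet{CH}. The factor $\pi^{-1}\log$ comes from the norm of triangular truncation of matrices \citep{ACN,Mathias}. It cannot be removed, and for a binary outcome we can identify the confounding interval to first order.

\begin{proposition}
\label{binary}
Let $x$ have a continuous positive density $p$ on $[0,1]$. Let $y\in\{0,1\}$, with $m\in C^1[0,1]$ and $m'>0$, and let $a$ be continuous and not identically zero. Define $[l,u]$ using all models that reproduce the observed distribution, have $R\le r$, and have nondecreasing curves $m_w\colon[0,1]\to[0,1]$. As $r\to0$, both $u-\beta_x$ and $\beta_x-l$ equal
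\[
(1+o(1))\ \frac{r}{\pi}\log\frac1r\ \int_0^1|a(t)|\sqrt{p(t)\,m'(t)}\,dt.
\]
\end{proposition}

The proof is in Appendix~\ref{ap:4}. In the models that attain the limit, $w$ records an individual's response threshold. It moves exposure from one side of that threshold to the other, by equal amounts at about $\log(1/r)$ different scales. Because $R$ is a supremum over transformations, these orthogonal movements together cost no more than one of them, while their biases add.

\section{Application}
\label{app}
\citet{KOA} illustrate their method with the study of prenatal PBDE exposure and childhood IQ by \citet{Eskenazi}. They report a slope of $-4.48$ on log exposure, with $\sigma_x=0.34$ and $\sigma_y=14.60$. We treat these as population values, so the calculation below concerns confounding alone. The sensitivity parameters are chosen only for illustration.

Suppose that $w$ explains at most $20\%$ of the variance in IQ that remains after exposure. We may then take $s=\sqrt{0.2}\,\sigma_y=6.53$. Allow an arbitrary common dose--response curve and an arbitrary baseline. In addition, let susceptible children lose up to $D$ further points of expected IQ as exposure rises, gradually or abruptly, at doses that depend on $w$. Proposition~\ref{mono}, applied to $-y$, gives the intervals in Table~\ref{tab}.

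\begin{table}[h]
\centering
\begin{tabular}{ccc}
\hline
Bound on $R^2$ & Interval for the causal slope & Excludes zero when\\
\hline
$0.25\%$ & $-4.48\pm(0.96+0.45D)$ & $D\le7.8$\\
$1\%$ & $-4.48\pm(1.93+0.83D)$ & $D\le3.0$\\
$10\%$ & $-4.48\pm(6.40+2.32D)$ & never\\
\hline
\end{tabular}
\medskip
\caption{Intervals from \eqref{monobound}, with rounded coefficients.}
\label{tab}
\end{table}

A few IQ points of effect modification add as much to these bounds as the whole of the baseline confounding. The values of $R$, $S$ and $D$ are the same for exposure and for its logarithm, so they can be specified before a scale is chosen.

\section{Discussion}
\label{disc}
Coefficients of determination remain informative without linearity, provided that they cover transformations of the exposure and that effect modification has some regularity. We now relate this conclusion to several neighboring questions.

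\subsection{Necessary conditions}
An analyst often asks how strong a confounder must be to move a slope by a small amount $\delta$, taking $r=s$. In a linear model the answer has order $\delta^{1/2}$. In the setting of Proposition~\ref{main}(b), with one exposure and Lipschitz effect modification, it has order $\delta^{2/3}$. The linear calculation therefore overstates the required strength by a factor that is unbounded as $\delta\to0$. This comparison concerns the average effect. Under the hypothesis of no effect in any stratum there is no effect modification to consider.

\subsection{Positivity}
If $\Gamma^{-1}\le p(t\mid w)/p(t)\le\Gamma$, then the Cauchy--Schwarz inequality gives
\[
R^2\le\E\int\left(\frac{p(t\mid w)}{p(t)}-1\right)^2dP(t)\le\frac{(\Gamma-1)^2}{\Gamma}.
\]
There is no converse. In the first construction of Appendix~\ref{ap:1}, some strata never receive certain doses, although $R$ is arbitrarily small. Bias then arises even with $S=0$. The reduced exponent of $s$ has a different source. It comes from the second construction, in which the density ratio stays between $1/2$ and $3/2$.

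\subsection{Unmeasured individuals and unmeasured attributes}
\citet{KOA} draw an analogy between these two sources of uncertainty. The analogy can be made quantitative. Let $w$ be a sample of $n$ independent doses from $P$, with empirical distribution $P_n$, and let $x$ be one of them chosen at random. Then $R^2=1/n$. For a finite class $\F$, let $g=0$ and let $f_w$ maximize $\int f\,d(P_n-P)$. We obtain
\[
\int(m-\mu)\,dP=\E\max_{f\in\F}\int f\,d(P_n-P).
\]
Confounding with $R^2=1/n$ can thus be as large as uniform sampling error with $n$ individuals. For smooth classes, $W(n^{-1/2},1)$ has the form of the classical bounds on that error \citep[cf.][]{Dudley}. For monotone classes the sampling error has order $n^{-1/2}$, and Proposition~\ref{binary} shows that confounding is worse by a logarithm.

In general it can be far worse. Let $w$ be a uniform line in a projective plane of order $q$, let $x$ be a uniform point on it, and let $f_w$ be its indicator. The incidence matrix has second singular value $\sqrt q$, so $R^2=q/(q+1)^2\to0$. Yet $m-\mu=q^2/(q^2+q+1)\to1$, for a class of Vapnik--Chervonenkis dimension two.

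\subsection{Natural experiments}
Like $R^2_{wx}$, the parameter $R^2$ cannot decrease when attributes are added to $w$, and it vanishes under randomization. If two exposures $x$ and $x'$ are independent and identically distributed given $w$, then the covariance of $\phi(x)$ and $\phi(x')$ is $\Var\E[\phi(x)\mid w]$. In that situation $R^2$ is the supremum of the correlations between $\phi(x)$ and $\phi(x')$, so repeated exposures can guide the choice of $r$.

\subsection{Extensions and limitations}
The propositions can be applied within levels of measured covariates when their hypotheses hold there. They describe populations, and sampling error must be added in practice. Proposition~\ref{main} determines the width only up to constants, which we have not evaluated. The bound in Proposition~\ref{mono} is explicit, but we do not claim that it is attained at a fixed $r$. Finally, the regularity of effect modification is an assumption about unmeasured strata and must be defended on subject matter grounds.

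\appendix
\section{Proof of Proposition~\ref{main}}
\label{ap:1}
The letters $C$ and $c$ denote positive constants that do not depend on $r$, $s$ or the model, and $\asymp$ denotes equality up to such constants. Let $\Q_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. Then $P(Q)\asymp2^{-jd}$ for $Q\in\Q_j$. Put $r_j=r2^{jd/2}$, and let $J\ge0$ be the largest integer with $r_J\le1$. Thus $r_J\asymp1$ and $2^{-J\alpha}\asymp r^{2\alpha/d}$. Define
\[
A(s)=\sum_{j=0}^Jr_j\min(s,2^{-j\alpha}),\qquad B=\sum_{j=0}^Jr_j^2\,2^{-j\alpha}.
\]

We first check that
\begin{equation}
\label{AB}
A(s)+B\asymp W(r,s).
\end{equation}
The geometric sum $B$ has order $r^2$, $r^2\log(1/r)$ or $r^{2\alpha/d}$ according as $\alpha>d$, $\alpha=d$ or $\alpha<d$. In all cases $B\ge c2^{-J\alpha}$. If $s\le2^{-J\alpha}$, then $A(s)\le Cs\le CB$, and substitution in \eqref{W} shows that $W\asymp B$. Otherwise let $j_s\le J$ be the least $j\ge0$ with $2^{-j\alpha}\le s$. Then $2^{-j_s\alpha}\asymp s$ and
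\begin{equation}
\label{Asum}
A(s)\asymp\sum_{j=j_s}^Jr_j2^{-j\alpha}.
\end{equation}
This has order $rs^{1-d/(2\alpha)}$, $r\log(2+s/r)$ or $r^{2\alpha/d}$ according as $\alpha>d/2$, $\alpha=d/2$ or $\alpha<d/2$. This proves \eqref{AB}.

\subsection{The upper bound}
Write $b=m-\mu$ and
\[
e_w=m_w-\mu=g(w)-\E g(w)+f_w-\E f_w.
\]
Then $\E e_w(t)=0$ for each $t$, and $b(x)=\E[e_w(x)\mid x]$. Also
\begin{equation}
\label{sigma}
\sigma^2:=\E\, e_w(x)^2=S^2+\|b\|^2<\infty.
\end{equation}

In this subsection, polynomials have degree at most $\lfloor\alpha\rfloor$. For $Q\in\Q_j$, let $(\phi_{Q,k})_k$ be an $L^2(P)$-orthonormal basis of the polynomials restricted to $Q$. Scaling, equivalence of norms in finite dimensions, and the density bounds give $|\phi_{Q,k}|\le C2^{jd/2}$. Let $\Pi_j$ be the orthogonal projection onto the span of these functions over all $Q\in\Q_j$. On each cube it reproduces polynomials and is bounded in the supremum norm, uniformly in $j$. Therefore, at every point,
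\begin{equation}
\label{approx}
|e_w-\Pi_je_w|\le C2^{-j\alpha}.
\end{equation}

\emph{Step 1: decomposition by scale.}
Let $\Delta_0=\Pi_0$, $\Delta_j=\Pi_j-\Pi_{j-1}$ and $\tau_j^2=\E\|\Delta_je_w\|^2$. We have
\begin{equation}
\label{tau1}
\tau_j\le C2^{-j\alpha},
\end{equation}
by \eqref{approx} for $j\ge1$ and by \eqref{base} for $j=0$. Take any $a$ with $\|a\|=1$. Let $U(w)$ be the coefficient vector of $\Delta_je_w$ in the basis $(\phi_{Q,k})_{Q\in\Q_j,k}$, and let $\Phi=(a\phi_{Q,k})_{Q\in\Q_j,k}$. Then $\E U=0$ and $|\Phi|^2\le C2^{jd}a^2$. By \eqref{key},
\[
|\E[a(x)\Delta_je_w(x)]|\le Cr_j\tau_j.
\]
Since $\int ab\,dP=\E[a(x)e_w(x)]$, summing over $j\le J$ and using \eqref{approx} gives
\begin{equation}
\label{scales}
\|b\|\le C\sum_{j=0}^Jr_j\tau_j+C2^{-J\alpha}.
\end{equation}

\emph{Step 2: gaps are rare.}
Let $P_w$ be the conditional distribution of $x$ given $w$. For $Q\in\Q_i$, let $G_Q(w)$ be the matrix with entries $\int\phi_{Q,k}\phi_{Q,k'}\,dP_w$. Its mean is the identity. Each entry has variance at most $r^2\int\phi_{Q,k}^2\phi_{Q,k'}^2\,dP\le Cr_i^2$. Call $Q$ \emph{good} for $w$ if $G_Q(w)$ is within $1/2$ of the identity in operator norm, and \emph{bad} otherwise. By Chebyshev's inequality,
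\begin{equation}
\label{bad}
\Pr(Q\textrm{ is bad})\le Cr_i^2,\qquad Q\in\Q_i.
\end{equation}
On a good cube, $P_w(Q)\le\frac32P(Q)$, and $\int_Qq^2\,dP\le2\int_Qq^2\,dP_w$ for every polynomial $q$. Take $q=\Pi_ie_w$, and use \eqref{approx} once under $P$ and once under $P_w$. This yields
\begin{equation}
\label{good}
\int_Qe_w^2\,dP\le8\int_Qe_w^2\,dP_w+C2^{-2i\alpha}P(Q)\qquad\textrm{for good }Q\in\Q_i.
\end{equation}

\emph{Step 3: bridging the gaps.}
Fix $w$ and $j\le J$. Start with the good cubes of $\Q_j$. Repeatedly replace a cube of level less than $J$ by its children whenever all of its children are good. The process ends with disjoint good cubes, each of which has level $J$ or has a bad child. A cube and its child have comparable $P$-measure, and distinct cubes have distinct children. Summing \eqref{good} over the final cubes gives
\begin{equation}
\label{stop}
\sum_{\textrm{good }Q\in\Q_j}\int_Qe_w^2\,dP\le8\int e_w^2\,dP_w+CT_j(w),
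\end{equation}
where
\[
T_j(w)=2^{-2J\alpha}+\sum_{i=j}^J2^{-2i\alpha}\sum_{\textrm{bad }Q\in\Q_i}P(Q).
\]
By \eqref{bad} and $r_J\asymp1$, we have $\E T_j\le C\sum_{i=j}^Jr_i^22^{-2i\alpha}$.

The integral of $(e_w-\Pi_je_w)^2$ over $Q\in\Q_j$ with respect to $P$ is at most $\int_Qe_w^2\,dP$. By \eqref{approx} it is also at most $C2^{-2j\alpha}P(Q)$. Use the first bound on good cubes and the second on bad cubes. Then \eqref{stop} gives
\[
\tau_{j+1}^2\le\E\|e_w-\Pi_je_w\|^2\le8\sigma^2+C\,\E T_j.
\]
The same bound with $T_0$ holds for $\tau_0^2\le\E\|e_w\|^2$. Indeed, if the unit cube is good we use \eqref{stop}. If it is bad, then $T_0\ge1$, and $\|e_w\|^2\le2\int e_w^2\,dP_w+C$ because $e_w$ has oscillation at most $4L$. Consecutive terms $r_i2^{-i\alpha}$ are comparable, so these bounds and \eqref{tau1} imply
\begin{equation}
\label{tau2}
\tau_j\le C\min(\sigma,2^{-j\alpha})+C\sum_{i=j}^Jr_i2^{-i\alpha},\qquad0\le j\le J.
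\end{equation}

\emph{Step 4: conclusion.}
Insert \eqref{tau2} in \eqref{scales} and use $\sum_{j\le i}r_j\le Cr_i$. By \eqref{sigma} and the subadditivity of $A$,
\[
\|b\|\le CA(\sigma)+CB\le CA(s)+CA(\|b\|)+CB.
\]
For any $\delta>0$, separating the terms with $r_j\le\delta$ from the others shows that $A(\|b\|)\le C\delta\|b\|+B/\delta$. For a sufficiently small constant $\delta$, the multiple of $\|b\|$ can be absorbed on the left. Hence $\|b\|\le C(A(s)+B)$. With \eqref{AB}, this proves (a) and the upper bounds in (b).

\subsection{The lower bound}
We first explain how to preserve the observed distribution. Choose a version of the distribution of $y$ given $x=t$ whose mean absolute deviation is at least $v$ for every $t$. Put $z=\operatorname{sign}(y-m(x))$ and
\[
\eta(x,y)=\frac{z-\E[z\mid x]}{\E[\,|y-m(x)|\mid x]}.
\]
Then $|\eta|\le2/v$, $\E[\eta\mid x]=0$ and $\E[\eta y\mid x]=1$. Suppose that we have a distribution of $(x,w)$ with $x\sim P$, and functions $f_w\in\F$ with
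\begin{equation}
\label{need}
|f_w|\le v/2\qquad\textrm{and}\qquad\E[f_w(x)\mid x]=0.
\end{equation}
Let the potential outcome $y_t$ be independent of $x$ given $w$, with conditional density $1+f_w(t)\eta(t,\cdot)$ relative to the observed distribution of $y$ given $x=t$. All the $y_t$ can be generated as quantiles of one independent uniform variable. Set $y=y_x$. By \eqref{need} the pair $(x,y)$ has the observed distribution, and
\begin{equation}
\label{tilt}
m_w=m+f_w,\qquad S^2=\E f_w(x)^2,\qquad\beta-\beta_x=\int a\,\E f_w\,dP.
\end{equation}
Replacing $f_w$ by $-f_w$ reverses the bias, so it suffices to make the bias positive.

\emph{Perturbations of the exposure.}
Independently for every $j$ and $Q\in\Q_j$, select a child $Q^*$ of $Q$ with probability $P(Q^*)/P(Q)$. Let $Z_j$ equal $P(Q)/P(Q^*)-1$ on $Q^*$ and $-1$ on the rest of $Q$. Let $V_j$ be the deterministic function equal to $P(Q)/P(Q')-1$ on each child $Q'$ of $Q$. Then
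\[
\int Z_j\,dP=0,\quad\E Z_j(t)=0,\quad\E Z_j(t)^2=V_j(t)\asymp1,\quad Z_j(t)\in\{-1,V_j(t)\}.
\]
For $\phi\in L^2(P)$, let $\bar\phi_Q$ be its $P$-average on $Q$, and put
\[
d_j(\phi)=\sum_{Q\in\Q_j}\ \sum_{Q'\textrm{ a child of }Q}P(Q')(\bar\phi_{Q'}-\bar\phi_Q)^2.
\]
Orthogonality of martingale differences gives $\sum_jd_j(\phi)\le\Var\phi(x)$. The integral $\int\phi Z_j\,dP=\sum_QP(Q)(\bar\phi_{Q^*}-\bar\phi_Q)$ is a sum of independent centered terms. Hence
\begin{equation}
\label{haar}
\E\left(\int\phi Z_j\,dP\right)^2\le C2^{-jd}d_j(\phi).
\end{equation}

\emph{Perturbations of the response.}
Fix a nonzero smooth $\psi$ with $0\le\psi\le1$ and compact support in $(0,1)^d$. Let $\psi_{Q'}$ be its translate and dilate to a cube $Q'$. Define
\[
\Psi_j=2^{-j\alpha}\sum_{Q'\in\Q_{j+1}}\pm\,\psi_{Q'},
\]
where each sign is that of $\int a\psi_{Q'}\,dP$. For every Lebesgue integrable $F$, the sum $\sum_{Q'}|\int F\psi_{Q'}\,dt|$ tends to $\int\psi\,dt\int|F|\,dt$ as $j\to\infty$. This is clear for continuous $F$ and follows in general by $L^1$ approximation. Take $F$ to be $a$ times the density of $P$. There is then a $j_0\ge2$ such that
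\begin{equation}
\label{gain}
\int aV_j\Psi_j\,dP\ge c2^{-j\alpha}\qquad\textrm{for }j\ge j_0.
\end{equation}

If each $\xi_j$ is constant on the cubes of $\Q_{j+1}$ and $|\xi_j|\le1$, then every finite sum satisfies
\begin{equation}
\label{smooth}
\Big\|\sum_j\xi_j\Psi_j\Big\|_\alpha\le C.
\end{equation}
To see this, let $k=\lfloor\alpha\rfloor+1>\alpha$ and consider a cube of side $\ell$. Replace each term with $2^j\ell\le1$ by its Taylor polynomial of degree $k-1$, with error at most $C\ell^k2^{j(k-\alpha)}$. Replace each other term by zero, with error at most $2^{-j\alpha}$. Both sets of errors sum to at most $C\ell^\alpha$.

Assume for now that $J\ge j_0$. Below, $c_1$ and $c_2$ are sufficiently small constants.

\emph{First construction.}
For $j_0\le j\le J$, with probability $c_1r_j^2$ let $w=(j,Z_j)$ and set
\[
dP_w=(1+Z_j)\,dP,\qquad f_w=c_2(V_j-Z_j)\Psi_j.
\]
These probabilities sum to at most one. With the remaining probability let $w=0$, $P_w=P$ and $f_w=0$. Then $x\sim P$, and by \eqref{haar},
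\[
\Var\E[\phi(x)\mid w]\le Cc_1\sum_jr_j^22^{-jd}d_j(\phi)\le r^2\Var\phi(x).
\]
So $R\le r$. Since $(1+Z_j)(V_j-Z_j)=0$, we have $f_w(x)=0$ almost surely, and $S=0$. For small $c_2$, \eqref{need} holds and \eqref{smooth} gives $f_w\in\F$. By \eqref{tilt} and \eqref{gain},
\[
\beta-\beta_x=c_1c_2\sum_{j=j_0}^Jr_j^2\int aV_j\Psi_j\,dP\ge cB.
\]

\emph{Second construction.}
If $s\le2^{-J\alpha}$, then $A(s)\le CB$ and the first construction suffices. Otherwise let $\Lambda=\{\max(j_0,j_s),\dots,J\}$, let $w=(Z_j)_{j\in\Lambda}$, and set
\[
dP_w=\Big(1+c_1\sum_{j\in\Lambda}r_jZ_j\Big)dP,\qquad f_w=c_2\sum_{j\in\Lambda}(c_1r_jV_j-Z_j)\Psi_j.
\]
The density ratio lies in $[1/2,3/2]$ and has mean one at each point. Independence of the $Z_j$ and \eqref{haar} give $R\le r$. For each $j\in\Lambda$ and each $t$,
\[
\E\Big[\Big(1+c_1\sum_{i\in\Lambda}r_iZ_i(t)\Big)\big(c_1r_jV_j(t)-Z_j(t)\big)\Big]=0,
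\]
so $\E[f_w(x)\mid x]=0$. For small $c_2$ we have $f_w\in\F$ and $|f_w|\le Cc_22^{-j_s\alpha}\le\min(s,v/2)$. Thus \eqref{need} holds and $S\le s$. By \eqref{tilt}, \eqref{gain} and \eqref{Asum},
\[
\beta-\beta_x=c_1c_2\sum_{j\in\Lambda}r_j\int aV_j\Psi_j\,dP\ge cA(s).
\]

Together with \eqref{AB}, the two constructions prove (b) when $J\ge j_0$. If $J<j_0$, then $r>2^{-j_0d/2}$. The first construction, with $2^{-j_0d/2}$ in place of $r$, gives a fixed positive bias. This suffices because $W$ is bounded.

Finally, suppose that $\alpha\ne d/2$ is an integer. A classical H\"older ball, whose members have bounded Lipschitz derivatives up to order $\alpha-1$, lies in a ball of $\|\cdot\|_\alpha$ by Taylor's theorem. So (a) applies to it. A single term $\xi_j\Psi_j$ has bounded derivatives up to order $\alpha$. The first construction uses at most one term for each $w$, and it suffices when $\alpha<d/2$. When $\alpha>d/2$, the second needs only the smallest element of $\Lambda$. So (b) applies as well.
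\hfill$\square$

\section{Proof of Proposition~\ref{general}}
\label{ap:2}
(a) For a finite matrix $M=(f_i(t_k))$ with $f_i\in\F$, let $\gamma(M)$ be the same infimum with $f$ and $t$ restricted to the chosen functions and points. Then $\gamma(\F)=\sup_M\gamma(M)$. Indeed, a representation with $|\Phi|\le\gamma$ amounts to a positive semidefinite kernel on the disjoint union of $\F$ and $[0,1]^d$, with cross entries $f(t)$ and with diagonal entries at most $1$ and $\gamma^2$ respectively. By Tychonoff's theorem, such a kernel exists if one exists on every finite subset.

For the upper bound, fix $\epsilon>0$. By compactness and equicontinuity there are finitely many $f_i$ and $t_k$, and measurable indices $i(w)$ and $k(t)$, with $|f_w(t)-f_{i(w)}(t_{k(t)})|\le\epsilon$. Take a representation of $\F$, and apply \eqref{key} to the vectors $U_{f_{i(w)}}$ and $a(x)\Phi(t_{k(x)})$, where $\|a\|=1$. This gives $\|m-\mu\|\le R\sup_t|\Phi(t)|+2\epsilon$, and the bound follows.

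For the lower bound we use the dual formula for the factorization norm \citep{LSS}. It states that $\gamma(M)$ is the maximum, over Euclidean unit vectors $\lambda$ and $\nu$, of the sum of the singular values of the matrix $(\lambda_i\nu_kM_{ik})$. Fix $M$, with distinct points $t_k$. There are then unit vectors $\lambda,\nu$, with all $\lambda_i\ne0$, and a matrix $O$ of operator norm at most one, such that
\[
\sum_{i,k}\lambda_i\nu_kO_{ik}M_{ik}\ge\gamma(M)-\epsilon.
\]
Choose disjoint neighborhoods $N_k$ of the $t_k$, and split each into two parts of equal $P$-measure. Let $\chi_k=\pm P(N_k)^{-1/2}$ on these two parts and zero elsewhere. The $\chi_k$ are orthonormal and have mean zero. For $\xi=\pm1$, let $w=(i,\xi)$ with probability $\lambda_i^2/2$, and set
\[
dP_w=\Big(1+\frac{r\xi}{\lambda_i}\sum_kO_{ik}\chi_k\Big)dP,\qquad f_w=\xi f_i,\qquad y=f_w(x).
\]
For small $r$ this is a model with $x\sim P$ and $\mu=0$. It has $R\le r$, since
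\[
\Var\E[\phi(x)\mid w]=r^2\sum_i\Big(\sum_kO_{ik}\int\phi\chi_k\,dP\Big)^2\le r^2\Var\phi(x).
\]
For the unit vector $a=\sum_k\nu_k\chi_k$ we obtain
\[
\int a(m-\mu)\,dP=r\sum_{i,k}\lambda_i\nu_kO_{ik}\int f_i\chi_k^2\,dP.
\]
This is at least $r(\gamma(M)-2\epsilon)$ if the neighborhoods were chosen small enough. Since $M$ and $\epsilon$ are arbitrary, (a) follows.

(b) Suppose that the span of $\F$ has a finite orthonormal basis $(\phi_i)$. Its members are continuous and hence bounded. Let $U(w)$ be the coefficient vector of $e_w=f_w-\E f_w$, and let $\tau^2=\E|U|^2$. We have $|U|\le C$, and \eqref{key} gives $\|m-\mu\|\le CR\tau\le CR$. As in Step 2 above, the Gram matrix of the basis under $P_w$ is within $1/2$ of the identity outside an event of probability at most $CR^2$. Off this event, $|U|^2\le2\int e_w^2\,dP_w$. By \eqref{sigma},
\[
\tau^2\le2S^2+2\|m-\mu\|^2+CR^2\le2S^2+CR^2.
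\]
Thus $\|m-\mu\|\le C(RS+R^2)$.

Conversely, suppose that the span is infinite-dimensional. For any $k$ it contains orthonormal functions $\phi_1,\dots,\phi_k$ of mean zero. Let $w$ be uniform on $\{-1,1\}^k$, and let $F_w=\sum_iw_i\phi_i$. By convexity and symmetry there is a $\delta>0$ with $\delta F_w\in\F$ for all $w$. For small $r$, set $dP_w=(1+rF_w)\,dP$, $f_w=\delta F_w$ and $y=f_w(x)$. Then
\[
R\le r,\qquad S^2\le\E f_w(x)^2=\delta^2k,\qquad m-\mu=\delta r\sum_i\phi_i^2.
\]
The proposed bound would give $\delta rk\le C(r\delta\sqrt k+r^2)$. Letting $r\to0$ gives $C\ge\sqrt k$, which is impossible for all $k$.
\hfill$\square$

\section{Proof of Proposition~\ref{mono}}
\label{ap:3}
We prove a slightly more general estimate, which is also needed in Appendix~\ref{ap:4}. Suppose that $f_w$ is nondecreasing and $|f_w|\le D_w/2$, where $D_w\le D$. Let $\bar f=\E f_w$ and $b_f(x)=\E[f_w(x)\mid x]-\bar f(x)$. We claim that, for every integer $N\ge1$,
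\begin{equation}
\label{step}
\|b_f\|\le r\,(\E D_w^2)^{1/2}\left(0.79+\frac1\pi\log N\right)+\frac DN.
\end{equation}

Partition the line into at most $N$ nonempty intervals $I_1<I_2<\cdots$, on each of which $\bar f$ varies by at most $D/N$. Put
\[
F_w(2k-1)=\inf_{I_k}f_w,\qquad F_w(2k)=\sup_{I_k}f_w.
\]
Repeating the last term if necessary, we obtain a nondecreasing sequence of length $n=2N$. Write $\bar F=\E F_w$. By monotone convergence, $\bar F(2k-1)$ and $\bar F(2k)$ are the infimum and supremum of $\bar f$ on $I_k$. Fix $a$ with $\|a\|=1$. For $t\in I_k$, let $\iota(t)=2k$ if $a(t)\ge0$ and $\iota(t)=2k-1$ otherwise. Then $a(t)f_w(t)\le a(t)F_w(\iota(t))$, and so
\begin{equation}
\label{bracket}
\int ab_f\,dP\le\E\big[a(x)\big(F_w(\iota(x))-\bar F(\iota(x))\big)\big]+\frac DN.
\end{equation}

Let $\sq(k)=1$ for $0\le k<n$ and $\sq(k)=-1$ for $-n\le k<0$. Set $F_w(0)=-D_w/2$ and $F_w(n+1)=D_w/2$. For $1\le k\le n$,
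\[
F_w(k)=\sum_{j=1}^{n+1}\frac{F_w(j)-F_w(j-1)}2\,\sq(k-j).
\]
The coefficients are nonnegative and sum to $D_w/2$. The discrete Fourier expansion of period $2n$ is
\[
\sq(k)=\sum_{\nu=1,3,\dots,2n-1}c_\nu e^{\mathrm i\pi\nu k/n},\qquad|c_\nu|=\frac1{n\sin(\pi\nu/(2n))}.
\]
Therefore $F_w(k)=\sum_\nu c_\nu z_\nu(w)e^{\mathrm i\pi\nu k/n}$ with $|z_\nu(w)|\le D_w/2$. Apply \eqref{key} to the real part of each term, viewing complex numbers as vectors in the plane. The expectation in \eqref{bracket} is then at most $\frac r2(\E D_w^2)^{1/2}\sum_\nu|c_\nu|$.

The first and last $|c_\nu|$ sum to at most $\sqrt2$. Since $1/\sin$ is convex on $(0,\pi)$, the remaining ones sum to at most
\[
\frac1\pi\int_{\pi/n}^{\pi-\pi/n}\frac{d\theta}{\sin\theta}=\frac2\pi\log\cot\frac\pi{2n}\le\frac2\pi\log\frac{4N}\pi.
\]
As $2^{-1/2}+\pi^{-1}\log(4/\pi)<0.79$, this proves \eqref{step}.

Now apply \eqref{step} to $f_w-D/2$, with $D_w=D$ and $N=\lceil\pi/r\rceil\le(\pi+1)/r$. Since $0.79+\pi^{-1}\log(\pi+1)+\pi^{-1}<1.6$, the norm $\|b_f\|$ is at most the second term of \eqref{monobound}. The rest of $m-\mu$ is $\E[g(w)\mid x]-\E g(w)$, whose norm is at most $r\sd g(w)$. By \eqref{base} and $\sd f_w(x)\le D/2$, this is at most the first term.
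\hfill$\square$

\section{Proof of Proposition~\ref{binary}}
\label{ap:4}
Transforming $x$ by its distribution function preserves the hypotheses and the integral in the statement. We may therefore assume that $p=1$. Fix $n\ge3$, and let $t_k=k/n$ and $I_k=(t_{k-1},t_k]$.

\emph{Upper bound.}
On $I_k$, write $m_w$ as $\frac12(m_w(t_{k-1})+m_w(t_k))$ plus a nondecreasing remainder. By \eqref{key}, the first part contributes $O(r)$ to $\beta_x-\beta$. Extend the remainder by constants outside $I_k$. It is bounded in absolute value by $D_w/2$, where $D_w=m_w(t_k)-m_w(t_{k-1})\le1$. Moreover $\E D_w^2\le\mu(t_k)-\mu(t_{k-1})$. Applying \eqref{step} with $N=\lceil1/r\rceil$ on each interval gives
\[
|\beta-\beta_x|\le\frac r\pi\log\frac1r\ \sum_{k=1}^n\|a1_{I_k}\|\sqrt{\mu(t_k)-\mu(t_{k-1})}+C_nr.
\]
By \eqref{step} applied to $m_w-1/2$, we have $\|m-\mu\|\to0$ as $r\to0$, uniformly over models. Since $\mu$ is monotone and $m$ is continuous, it follows that $\mu(t_k)\to m(t_k)$ uniformly over models for $0<k<n$. The first and last terms of the sum total at most $2n^{-1/2}\sup|a|$. Letting $r\to0$ and then $n\to\infty$, the upper limit of the sum is at most $\int|a|\sqrt{m'}\,dt$.

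\emph{Lower bound.}
Fix $0<\delta<1$. Put
\[
q_k=\frac{1-\delta}n\inf_{I_k}m',\qquad q_0=1-\sum_{k=1}^nq_k>0.
\]
Let $\xi_k$ be the sign of $a$ on $I_k$ if $a$ has no zero there, and let $\xi_k=0$ otherwise. For a small constant $c>0$ depending on $n$, $\delta$ and $m$, let $N=\lfloor c/r\rfloor$ and
\[
\kappa(z)=2\sum_{\nu=1}^N\sin(2\pi\nu z),\qquad K(z)=\int_0^z\kappa=\sum_{\nu=1}^N\frac{1-\cos(2\pi\nu z)}{\pi\nu}\ge0.
\]
With probability $q_k$, let $w=(k,T)$ with $T$ uniform on $I_k$. In this case let $m_w(t)=1\{t\ge T\}$, and give $x$ the conditional density
\[
1+\xi_k\,r\sqrt{n/q_k}\ \kappa(n(t-T))\,1_{I_k}(t).
\]
This is nonnegative for small $c$, because $|\kappa|\le2N$. By periodicity, its integral over $t$ and its average over $T$ both equal one. With probability $q_0$, let $w=0$, let $x$ be uniform, and use a curve $m_0$ to be chosen below.

The Fourier coefficients of $\kappa$ have modulus at most one. For $\phi$ with mean zero, Parseval's identity on each $I_k$ gives
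\[
\Var\E[\phi(x)\mid w]\le\sum_kq_k\cdot\frac{r^2n}{q_k}\cdot\frac1n\int_{I_k}\phi^2\,dt=r^2\|\phi\|^2.
\]
So $R\le r$. The strata other than $w=0$ contribute $G(t)=\sum_kq_k\Pr(T\le t\mid k)$ to the causal curve. They contribute $G+b$ to the observed regression, where
\[
b(t)=\xi_k\,r\sqrt{nq_k}\ K(n(t-t_{k-1})),\qquad t\in I_k.
\]
The function $b$ is continuous and vanishes at every $t_k$. For small $c$ we have $|b'|\le\delta\min m'$. Also $G'\le(1-\delta)m'$ inside each $I_k$. Hence
\[
m_0=(m-G-b)/q_0
\]
is nondecreasing. It satisfies $m_0(0)=m(0)/q_0\ge0$ and $m_0(1)=(m(1)-1+q_0)/q_0\le1$. Taking $y$ to be Bernoulli with mean $m_w(x)$ therefore gives an admissible model with the observed regression $m$, and with $\mu=m-b$.

Since $K\ge0$ and $\int_0^1K=\pi^{-1}\sum_{\nu\le N}\nu^{-1}$,
\[
\beta_x-\beta=\int ab\,dt\ge\frac r\pi\Big(\sum_{\nu=1}^N\frac1\nu\Big)\sqrt{1-\delta}\ \sum_{k=1}^n\frac1n\,\inf_{I_k}|a|\,\inf_{I_k}\sqrt{m'}.
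\]
The harmonic sum is $\log(1/r)+O(1)$. Let $r\to0$, then $n\to\infty$, then $\delta\to0$. This gives the required lower bound on $\beta_x-l$. Reversing every $\xi_k$ gives the one on $u-\beta_x$.
\hfill$\square$

\end{document}
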